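# An Exponential Lower Bound for Poisoning Defenses That Go Beyond Bias Bounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong robust aggregators defend against poisoning by bounding the bias of each averaged gradient. An attack can stay under the bound and let the bias accumulate. Suppose that $f=\epsilon n\le n/4$ of $n$ clients are corrupted, and that the honest losses are $\lambda$-strongly convex and smooth, with gradient covariance at most $\sigma^2I$. Bias bounding then trains a model within $O(\sqrt\epsilon\,\sigma/\lambda)$ of the honest one. If every large subset of the honest clients gives nearly the same model, a far smaller error is possible in principle.

In this paper, we prove that in the worst case no efficient defense achieves it. Improving on bias bounding by more than a constant factor takes $2^{\Omega(f)}$ gradient steps, whatever the defender's memory and computation. This holds on tasks where any $n/2$ honest clients determine the model to within $\sigma/L$, for arbitrarily large smoothness $L$. With fewer steps, the defender with high probability sees exactly the transcript of a clean run. Retraining on subsets matches the exponent up to a constant. We prove a version with exponent $\Omega(f^2/n)$ for i.i.d. Gaussian data in dimension $d\gg n^2$ and condition number at least 100. For constant $\epsilon$, assuming injective pseudorandom generators, we also rule out polynomial-time defenses that read all the data and the code of the loss.

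## 1 Introduction

Poisoning attacks corrupt a few training samples, or the gradients of a few clients, in order to change the trained model. Byzantine robust aggregation is the leading generic defense. A *strong* aggregator returns the honest average gradient up to a bias of $O(\sqrt\epsilon\,\sigma)$, where $\sigma^2$ is the largest honest variance in any direction. Much effort has gone into making such aggregators fast and free of thresholds [1–5].

Lee, Kolluri, Saxena and Chang [1], who proposed the aggregator RandEigen, point out a limit of this program. A bound on the bias in each step is not a complete defense, since an attack might reach its goal through many small biases. They also observe that poisoned gradients which are statistically indistinguishable from clean ones would escape their defense, and they leave such attacks to future work. We study the question behind these remarks: *is there an efficient generic defense that does better than bounding the bias?*

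**Complete Defenses.** If deleting a few honest clients changes the model a lot, no defense can succeed. So we consider *stable* tasks, on which any $pn$ or more honest clients give the honest model up to distance $r$. A complete defense should have error $O(r)$ on these tasks, so that poisoning does no more harm than losing data.

Table 1 lists the two known approaches. Bias bounding is fast, but its error is of order
$$\Delta_*:=\sqrt\epsilon\,\sigma/\lambda$$
however small $r$ is. Retraining on many subsets is complete, but it takes exponential time. One may hope to get the best of both, because a defender has much more than the results of retraining. It sees every client's gradient at any model it chooses, and all honest losses are convex.

**Table 1.** Defenses for stable, strongly convex, smooth tasks, with $\kappa=L/\lambda$. The lower bound holds for every $r\ge(\sigma/L)\sqrt{(1-p)/p}$. $\tilde O$ hides logarithmic factors.

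| Defense | Error in the model | Gradient steps |
|---|---|---|
| Strong aggregator in every step | $6\Delta_*$ | $\tilde O(\kappa)$ |
| Retraining on subsets | $6r$ | $(1-p)^{-10f}\cdot\tilde O(\kappa f)$ |
| **Any defense (this paper)** | at most $\Delta_*/5$ | at least $\frac13(1-p)^{-f/7}$ |

**Our Contribution.** We show that nothing lies between the two approaches. Our attack, Keyhole, gives three results.

1. *Defenses with gradient access* (Theorem 4, Corollary 5). Every error between $6r$ and $\Delta_*/5$ costs $(1-p)^{-\Theta(f)}$ steps, up to the factor $\tilde O(\kappa f)$. The bound is unconditional. For fixed $p$ it depends on the number of poisoned clients and not on their fraction.
2. *Indistinguishable poison* (Theorem 6). For $p=1/2$, $\kappa\ge100$ and $d\gg n^2$, a bound of $e^{\Omega(f^2/n)}$ holds for i.i.d. Gaussian honest data. The attacker never sees the honest samples. Averaged over its secret, the poisoned dataset has exactly the law of a clean one.
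3. *Defenses that read the code* (Theorem 7). Assume that injective pseudorandom generators exist. For $p=1/2$ and arbitrarily small constant $\epsilon$, no polynomial-time defense guarantees error $\Delta_*/5$, even given all the data and a program for the loss.

In each case the defender cannot even tell that an attack took place. To our knowledge, these are the first exponential lower bounds on the number of gradient queries in Byzantine robust convex optimization.

**Caveat.** The bounds are worst-case. Our losses are explicit and piecewise quadratic, but they are constructed to be hard. We do not claim that any particular neural network or dataset is vulnerable, and we report no experiments. The results say that a better efficient defense must use more about the task than convexity, smoothness, bounded variance and stability.

## 2 Motivation & Problem Definition

### 2.1 Poisoning Attacks

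There are $n$ clients, and client $i$ has a loss $\ell_i:\mathbb R^d\to\mathbb R$. In centralized training, a client is a sample. An *instance* consists of these losses and an unknown honest set $S$ with $|S|\ge n-f$, where $1\le f\le n/4$ and $\epsilon=f/n$. It is *clean* if $S=[n]$. For $A\subseteq S$, let $\theta_A$ minimize the average loss over $A$. The *error* of an output $\hat\theta$ is $\|\hat\theta-\theta_S\|$. Norms are Euclidean for vectors and spectral for matrices.

**Concrete Threat Model.** In one *step*, the defender picks any $\theta$ and receives $\ell_i(\theta)$ and $\nabla\ell_i(\theta)$ from all $n$ clients. The *transcript* is the sequence of queries and answers. The defender knows the parameters below and may use secret coins, unlimited memory and unlimited computation. This covers every aggregator, including RandEigen and the Tukey median, combined with any optimizer, added noise, or retraining schedule.

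The set $S$ is fixed before the defender's coins. In the upper bounds, corrupted clients may answer arbitrarily. In the lower bounds, they answer truthfully for one fixed poisoned sample each.

### 2.2 Stable Training Tasks

**Assumptions.** Fix $0<\lambda<L$, $\sigma>0$, $r>0$ and $0<p\le1-2\epsilon$. An instance is *admissible* if it has the following properties.

1. **Convexity.** Every honest loss is $\lambda$-strongly convex and has an $L$-Lipschitz gradient.
2. **Bounded variance.** At every $\theta$, the empirical covariance $\Sigma_S$ of the honest gradients satisfies $\|\Sigma_S\|\le\sigma^2$.
3. **Stability.** $\|\theta_A-\theta_S\|\le r$ for every $A\subseteq S$ with $|A|\ge pn$.

For $p=1-2\epsilon$, stability is essentially the redundancy condition of [6, 7], restricted to the honest clients. Our hard instances are stable with radius
$$r_p:=\frac\sigma L\sqrt{\frac{1-p}{p}}.$$
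As $L$ grows, $r_p$ tends to zero while $\Delta_*$ stays fixed.

## 3 Background: Two Generic Defenses

Both defenses use known ideas, and we state them for comparison. In this section the defender knows a bound $R\ge\|\theta_S\|$. Gradient descent starts at the origin and has step size $1/L$.

### 3.1 Baseline: Bias Bounding

The first defense runs gradient descent on robustly aggregated gradients [8].

**Proposition 1.** *On an admissible instance, $T$ steps with the CAF aggregator of [5] give error at most $e^{-T/\kappa}R+5\Delta_*$.*

### 3.2 Baseline: Retraining on Subsets

The second defense trains on random subsets and looks for agreement [7, 9, 10]. Suppose that $m=pn$ is an integer, and put $N_k=\binom nk/\binom{n-m}k$. A random $m$-set avoids a given $k$-set with probability $1/N_k$.

**Proposition 2.** *Let a run consist of $\lceil\kappa\ln(1+R/r)\rceil$ steps. On an admissible instance, each of the following holds with probability at least $0.95$.*

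*(a) With $\lceil3N_f\rceil$ runs, a defender either raises an alarm or has error at most $6r$. It never raises an alarm on a clean instance.*

*(b) With $\lceil N_{2f}(2f\ln n+3)\rceil$ runs, a defender has error at most $6r$.*

*Moreover, $N_f\le(1-\frac p{1-\epsilon})^{-f}$ and $N_{2f}\le(1-p)^{-10f}$.*

The proofs are in Appendix A.

## 4 Keyhole: Our Proposed Attack

### 4.1 Overview

The optimum of a convex function cannot be hidden, since gradient descent finds it. We hide a property of the whole family of weighted training problems, using two ideas.

1. **Every query is a weighting of the clients.** We write the loss as a maximum over weight vectors $w$. A query $\theta$ sees only the maximizing $w$, which is forced to spread its mass over at least $pn$ clients.
2. **The signal appears only for nearly clean weightings.** We add a convex penalty that is active only when $w$ puts little mass on the poisoned clients. Training on any large honest subset activates it, which moves the model by the same large vector each time. A spread weighting chosen without knowing the poisoned set activates it with exponentially small probability.

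The poison therefore hides one feature of the honest task, and what remains looks like a different clean task.

### 4.2 The Loss

Let $K\subset\mathbb R^d$ be nonempty, compact and convex, and let $\Pi_K$ be the projection onto it. For $v\in\mathbb R^d$ and $\tau\in\mathbb R$, define
$$\phi_0(\theta)=\frac\lambda2\|\theta\|^2+\Big(1-\frac\lambda L\Big)\max_{w\in K}\Big\{\langle w,\theta\rangle-\frac{\|w\|^2}{2L}\Big\},$$
$$\phi_v(\theta)=\frac\lambda2\|\theta\|^2+\Big(1-\frac\lambda L\Big)\max_{w\in K}\Big\{\langle w,\theta\rangle-\frac{\|w\|^2}{2L}-\frac{(\tau-\langle v,w\rangle)_+}{\lambda}\Big\}.$$
Here $a_+=\max(a,0)$, and the quadratic term in $w$ is Nesterov's smoothing [11]. Client $i$ holds a sample $x_i\in\mathbb R^d$ and has loss
$$\ell_i(\theta)=\phi(\theta)-\langle x_i,\theta\rangle .\tag{1}$$
The poisoned instance uses $\phi=\phi_v$, and the clean instance that it imitates uses $\phi=\phi_0$. In both, the covariance of the gradients equals that of the samples.

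We write $\bar x_A$ for the mean of the samples in $A$, and $\bar x$ for the mean of all samples. We write $\mathbf 1_A$ for the indicator vector of $A$, and $w(A)=\sum_{i\in A}w_i$.

## 5 Theoretical Proofs for Keyhole

### 5.1 Preliminaries

**Lemma 3 (Keyhole Lemma).**

1. *Both $\phi_0$ and $\phi_v$ are $\lambda$-strongly convex and have $L$-Lipschitz gradients.*
2. *If $\langle v,\Pi_K(L\theta)\rangle>\tau$, then $\phi_v=\phi_0$ in a neighborhood of $\theta$.*
3. *If $x\in K$, then $\phi_0-\langle x,\cdot\rangle$ is minimized at $x/L$.*
4. *If $x+v\in K$ and $\langle v,x+v\rangle\le\tau$, then $\phi_v-\langle x,\cdot\rangle$ is minimized at $x/L-(1/\lambda-1/L)\,v$.*

*Proof.* (1) Each maximum is the conjugate of a closed, $(1/L)$-strongly convex function. So it is convex, its gradient is the unique maximizer $w(\theta)$, and this gradient is $L$-Lipschitz. Hence
$$\nabla\phi(\theta)=\lambda\theta+(1-\lambda/L)\,w(\theta),$$
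which is Lipschitz with constant $\lambda+(L-\lambda)=L$.

(2) The maximizer for $\phi_0$ is $\Pi_K(L\theta)$. The penalty is nonnegative, and under the hypothesis it vanishes at this point. So the two maxima are equal. The hypothesis defines an open set because $\Pi_K$ is continuous.

(3) At $\theta=x/L$ the maximizer is $x$, so $\nabla\phi_0(\theta)=x$.

(4) Put $w=x+v$ and $\theta=w/L-v/\lambda$, which is the claimed point. Since $\langle v,w\rangle\le\tau$, the vector $-v/\lambda$ is a subgradient of the penalty at $w$. The concave objective therefore has supergradient $\theta-w/L+v/\lambda=0$ at $w\in K$, so $w$ is the maximizer. Thus $\nabla\phi_v(\theta)=(\lambda/L)w-v+(1-\lambda/L)w=x$. ∎

We say that a query $\theta$ *hits* if $\langle v,\Pi_K(L\theta)\rangle\le\tau$. Run a defender on both instances with the same coins and the same samples. By part (2) and induction on the steps, the transcripts are identical unless some query *of the clean run* hits.

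### 5.2 Analysis for Defenses with Gradient Access

For $0<\delta<1$, let $c_\delta=1-\delta+\delta\ln\delta$. This constant is positive, it tends to $1$ as $\delta\to0$, and $c_{1/2}>1/7$.

**Theorem 4.** *Fix parameters as in Section 2, with $r=r_p$, and let $0<\delta<1$. In dimension $d=n$ there is a clean instance $\mathcal I_0$ with optimum $\theta^0$, and for every $f$-set $B$ there is an instance $\mathcal I_B$ with honest set $S=[n]\setminus B$, such that:*

*(a) All these instances are admissible.*

*(b) In $\mathcal I_B$, the poison shifts the plain average of the gradients by a fixed vector of norm $\sqrt\epsilon\,\sigma$, and*
$$\|\theta^0-\theta_S\|\ge\delta\sqrt{1-\epsilon}\;\Delta_* .$$

*(c) For uniformly random $B$, any defender that takes at most $Q$ steps has the same transcript on $\mathcal I_B$ as on $\mathcal I_0$, except with probability $Q\,(1-p)^{c_\delta f}$.*

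*Proof.* Replacing every $\ell_i(\theta)$ by $a^2\ell_i(\theta/a)$ preserves $\lambda$ and $L$ and scales $\sigma$ and all distances by $a$. So we may assume $\sigma^2=1/(n-f)$. In (1), take the standard basis vectors $x_i=e_i$ and
$$K=\Big\{w\in\big[0,\tfrac1{pn}\big]^n:\ w([n])\ge1\Big\},\qquad v=\frac\delta n\mathbf 1_B,\qquad\tau=\|v\|^2 .$$
The instance $\mathcal I_0$ uses $\phi_0$ and does not depend on $B$. The instance $\mathcal I_B$ uses $\phi_v$. The attacker simply submits the basis vectors that are missing from the honest data.

(a) Convexity is Lemma 3(1). The covariance of $\{e_i:i\in S\}$ has norm at most $1/|S|\le\sigma^2$.

Let $|A|\ge pn$. Then $\bar x_A=\mathbf 1_A/|A|\in K$, so in $\mathcal I_0$ we have $\theta_A=\bar x_A/L$. If $A$ is also disjoint from $B$, then $\bar x_A+v\in K$ and $\langle v,\bar x_A+v\rangle=\tau$. So in $\mathcal I_B$,
$$\theta_A=\bar x_A/L-(1/\lambda-1/L)\,v .\tag{2}$$
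In both instances, for $A\subseteq S$,
$$L^2\|\theta_A-\theta_S\|^2=\frac1{|A|}-\frac1{|S|}\le\frac{1-p}{pn}\le L^2r_p^2 .$$

(b) The shift is $\bar x_S-\bar x$, whose squared norm is $\frac1{n-f}-\frac1n=\epsilon\sigma^2$. By (2), each coordinate of $\theta^0-\theta_S$ that lies in $B$ equals
$$\frac1{nL}+\Big(\frac1\lambda-\frac1L\Big)\frac\delta n\ \ge\ \frac\delta{n\lambda}.$$
Hence the distance is at least $\delta\sqrt f/(n\lambda)=\delta\sqrt{1-\epsilon}\,\Delta_*$.

(c) Fix the defender's coins. The queries of the clean run are then fixed and independent of $B$. For one such query, let $w=\Pi_K(L\theta)$ and $t_i=pn\,w_i$. The numbers $t_i$ lie in $[0,1]$, and their mean $p'$ is at least $p$. The query hits exactly when $w(B)\le\delta\epsilon$, that is, when the mean of the $t_i$ over $B$ is at most $\delta p$.

Hoeffding's inequality for sampling without replacement [12, Theorems 1 and 4] bounds this probability by $e^{-f\,\mathrm{KL}(\delta p\|p')}\le e^{-fD(p)}$, where
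$$D(p)=\mathrm{KL}(\delta p\,\|\,p)=\delta p\ln\delta+(1-\delta p)\ln\frac{1-\delta p}{1-p}.$$
We have $D(0)=0$ and $\ln\frac{1-\delta p}{1-p}\le\frac{(1-\delta)p}{1-p}\le\frac{p\ln(1/\delta)}{1-p}$. Therefore
$$D'(p)=\delta\ln\delta-\delta\ln\frac{1-\delta p}{1-p}+\frac{1-\delta}{1-p}\ \ge\ \frac{c_\delta}{1-p}.$$
Integrating gives $D(p)\ge c_\delta\ln\frac1{1-p}$. A union bound over the $Q$ queries finishes the proof. ∎

The attack is targeted. By (2), the part of $\theta^0-\theta_S$ orthogonal to $v$ has norm at most $\Delta_*/\kappa$. Linear predictions along the hidden direction move by $\Omega(\delta\Delta_*)$, while those orthogonal to it barely change.

**Corollary 5.** *Let $pn$ be an integer, $r\ge r_p$ and $R\ge2\sigma/\lambda$. Let $Q(\Delta)$ be the least number of steps with which some defender has error at most $\Delta$, with probability at least $2/3$, on every admissible instance in every dimension with $\|\theta_S\|\le R$.*

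- *If $\Delta\ge6\Delta_*$, then $Q(\Delta)\le\lceil\kappa\ln(R/\Delta_*)\rceil$.*
- *If $6r\le\Delta\le\Delta_*/5$, then*
$$\tfrac13(1-p)^{-f/7}\ \le\ Q(\Delta)\ \le\ (1-p)^{-10f}\cdot O\big(\kappa f\log n\,\log(R/r)\big).$$

*Proof.* The upper bounds are Propositions 1 and 2. For the lower bound, take $\delta=1/2$ in Theorem 4. By (2) and Lemma 3(3), all the optima have norm at most $\sigma/L+\Delta_*\le R$. Also $\|\theta^0-\theta_S\|\ge(\sqrt3/4)\Delta_*>2\Delta$.

A correct defender outputs a model within $\Delta$ of $\theta^0$ with probability at least $2/3$ on $\mathcal I_0$, and at most $1/3$ on each $\mathcal I_B$. So part (c) gives $Q(1-p)^{f/7}\ge1/3$. ∎

**Remark (exhaustive search).** Take $p=1-2\epsilon$, $r=r_p$ and $\kappa\ge60$. The second range is then nonempty, and the lower bound is $\frac13(n/2f)^{f/7}$. Up to the constant in the exponent, this is the cost $\binom nf$ of trying every candidate honest set, as the algorithms of [6, 7] do.

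**Remark (exact exponent for detection).** The same proof applies to a defender that may raise an alarm on poisoned instances. Fix $p$, and let $\epsilon\to0$ and $\kappa\sqrt\epsilon\to\infty$. For error $6r_p$ we can then let $\delta\to0$. So $\frac13(1-p)^{-(1-o(1))f}$ steps are necessary, while $O\big((1-p)^{-(1+o(1))f}\big)$ runs suffice by Proposition 2(a).

**Remark (trusted clients).** Suppose that up to $pn/2$ clients are known to be honest, and draw $B$ from the others. The $t_i$ of the other clients have mean at least $p/2$. For $\delta<1/2$, part (c) then holds with probability bound $Q(1-p/2)^{c_{2\delta}f}$.

### 5.3 Analysis for Indistinguishable Poison

In Theorem 4 the loss is tailored to a fixed dataset. We now fix the task first and sample the data afterwards.

The task has two independent hidden parameters, $\mu\sim\mathcal N(0,I_d/n)$ and $z\sim\mathcal N(0,I_d/f)$, both known to the attacker. The corrupted set $B$ is a uniformly random $f$-set. The samples are drawn as follows.

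- An honest client draws $x_i\sim\mathcal N(\mu,I_d)$.
- The attacker draws $\zeta_i\sim\mathcal N(0,I_d)$ for $i\in B$ and submits $x_i=\mu+z+\zeta_i-\bar\zeta_B$.

**Theorem 6.** *Let $p=1/2$, $\kappa\ge100$, $\sigma=3\sqrt{d/n}$ and $r=\sigma/L$. There are a fixed $K$ and $\tau$, and a vector $v$ that depends only on $(\mu,z)$, with the following properties. Consider the poisoned instance with loss $\phi_v$, and the clean instance with loss $\phi_0$ and the same samples.*

*(a) Given $\mu$ and $B$, and averaging over $z$, all $n$ samples are i.i.d. $\mathcal N(\mu,I_d)$.*

*(b) With probability $1-O(n^2/d)$, both instances are admissible and their optima are at least $\Delta_*/20$ apart.*

*(c) Any defender that takes at most $Q$ steps has the same transcript on both, except with probability $2Q\,e^{-f^2/(1024n)}+O(n^2/d)$.*

*Proof sketch.* We take $K$ to be a ball and $v$ proportional to $z-\mu$. Every large honest subset has a mean that is negatively correlated with $v$, which activates the penalty. Given the data, however, $z-\mu$ equals $\bar x_B-\bar x$ plus independent noise, and $B$ is still uniform. The full proof is in Appendix B.

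### 5.4 Analysis for Defenses That Read the Code

A centralized trainer knows the samples and a program for the loss, so a query bound does not apply to it. A cryptographic assumption gives the same threshold.

**Theorem 7.** *Assume that there is an injective pseudorandom generator $G:\{0,1\}^k\to\{0,1\}^{2k}$. Fix rationals $0<\lambda<L$ and a prime $q\ge5$. Let $\epsilon=1/q$ and $p=\delta=1/2$. For some $n=\mathrm{poly}(k)$, there are two efficiently samplable, computationally indistinguishable distributions over polynomial-time programs, such that:*

- *a program from the first computes the losses and gradients of the instance $\mathcal I_0$ of Theorem 4, except with probability $2^{-k}$;*
- *a program from the second computes those of some $\mathcal I_B$.*

*Here $\sigma^2=1/(n-f)$, and the programs are exact on all rational inputs. Consequently, for large $k$, no polynomial-time defender that is given the program and the samples has error at most $\Delta_*/5$ with probability $2/3$ on both distributions.*

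Such a generator exists if one-way permutations do.

*Proof sketch.* We let $B$ encode a seed $s$ under an error-correcting code, and the program stores only $G(s)$. A query that hits reveals enough about $B$ for the program to recover $s$ by list decoding. On all other queries the program does not need $B$. The full proof is in Appendix C.

## 6 Related Works

**Poisoning Attacks.** Attacks that hide in the honest noise and accumulate over time were given in [13, 14]. HiDRA [2] defeats chunked implementations of strong aggregators. These attacks target particular aggregators, or all aggregators without history. Defenses that use history [14, 15] are covered by our lower bounds. Goldwasser et al. [16] plant undetectable backdoors, but there the trainer itself is malicious.

**Byzantine Robust Aggregators.** Filtering gives strong aggregators [3]. Nearly linear time was achieved in [4], and [5] needs no variance threshold. RandEigen [1] aims at both, and none of our proofs depends on its analysis.

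The known error floors for heterogeneous clients [17] are information-theoretic, so they use tasks on which no defense can do better. On our tasks a much better defense exists. Hopkins and Li [18] give evidence, from small-set expansion, that improving on spectral mean estimation is computationally hard, and [19] proves statistical query lower bounds. Those results concern the cost of one aggregation. Theorems 4 and 6 hold even when aggregation is free.

**Defenses Based on Retraining.** Gupta and Vaidya [6] and Liu, Gupta and Vaidya [7] characterize fault tolerance by redundancy. Their general algorithms enumerate subsets, and their efficient ones lose factors that depend on the conditioning.

Partitioning and bagging [20, 21] give certified defenses; see [22] for recent work. With subsets of size $pn$ they tolerate on the order of $1/p$ poisoned samples, and the Lethal Dose Conjecture [23] proposes that this rate is optimal. On stable tasks, unlimited time tolerates many more. Corollary 5 gives a computational counterpart of the conjecture: a $Q$-step defense with worst-case error at most $\Delta_*/5$ must have $f\le7\ln(3Q)/p$.

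The closest lower bounds we know are for privately evaluating an arbitrary black-box function on subsets of a dataset [10, 24]. In our setting the function must be the minimizer of a convex sum, and the defender may query each summand anywhere.

**Techniques.** Hiding a cap of a convex body from an oracle is classical [25]. Unlocking a secret by decoding goes back to fuzzy commitments [26]. Codes and one-way functions were combined in [27] to show hardness of robust classification.

## 7 Conclusions

We have shown that small, undetectable gradient biases can move a strongly convex model as far as bias bounding allows, up to a constant, even when the honest data are highly redundant. For a defender with gradient access, preventing this in the worst case takes exponentially many steps in the number of poisoned clients. It remains open which natural restrictions on the loss, such as generalized linear structure, admit an efficient complete defense.

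## A Proofs for the Baselines

*Proof of Proposition 1.* For any $n$ vectors and every set $S'$ of size $n-f$, the output $\hat g$ of CAF satisfies [5]
$$\|\hat g-\bar g_{S'}\|^2\le\frac{6f}{n-f}\Big(1+\frac f{n-2f}\Big)^2\|\Sigma_{S'}\|\le18\epsilon\,\|\Sigma_{S'}\| .$$
For $S'\subseteq S$ we have $\|\Sigma_{S'}\|\le\frac43\sigma^2$. Averaging over these $S'$ gives $\|\hat g-\bar g_S\|\le5\sqrt\epsilon\,\sigma$. An exact gradient step contracts the distance to $\theta_S$ by $1-1/\kappa$, so
$$\|\theta_{t+1}-\theta_S\|\le(1-1/\kappa)\|\theta_t-\theta_S\|+5\sqrt\epsilon\,\sigma/L .$$
Summing the geometric series proves the claim. ∎

*Proof of Proposition 2.* Each run is plain gradient descent on an independent uniformly random $m$-set $A$. If $A\subseteq S$, then $\|\theta_A\|\le R+r$. Such a run ends within $r$ of $\theta_A$, and hence within $2r$ of $\theta_S$. Call a family of runs *consistent* if its results are pairwise within $4r$.

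(a) Output any result if the runs are consistent, and raise an alarm otherwise. On a clean instance they are always consistent. With probability at least $1-e^{-3}$, some run uses only honest clients, and then any output has error at most $6r$.

(b) By a union bound, with probability at least $1-e^{-3}$ every $2f$-set is avoided by some run. Search for an $f$-set $B'$ such that the runs avoiding $B'$ are consistent, and output one of their results. The search takes no gradient steps. It succeeds because any $B'\supseteq[n]\setminus S$ qualifies. Some run avoids both $B'$ and $[n]\setminus S$, so the error is at most $6r$.

Finally, $N_k=\prod_{j=0}^{k-1}\big(1-\frac m{n-j}\big)^{-1}$, which gives the bound on $N_f$. If $p\le1/4$, each factor of $N_{2f}$ is at most $(1-2p)^{-1}\le e^{4p}\le(1-p)^{-4}$. Now let $p\ge1/4$. The factors increase with $j$, and $2f\le n-m$. So their geometric mean is at most $\binom n{n-m}^{1/(n-m)}\le e/(1-p)\le(1-p)^{-5}$. ∎

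## B Proof of Theorem 6

Put $\rho=\sqrt{d/n}$, so that $\sigma=3\rho$. Define
$$h=z-\mu,\qquad v=\frac\epsilon5h,\qquad\tau=-\frac{\epsilon\rho^2}{10},\qquad K=\{w:\|w\|\le4\rho\}.$$
Then $\langle v,w\rangle\le\tau$ if and only if $\langle h,w\rangle\le-\rho^2/2$. Let $\xi_i=x_i-\mu$, and let $X$ be the $n\times d$ matrix of samples.

**Part (a).** For $i,j\in B$, the vectors $\xi_i=z+\zeta_i-\bar\zeta_B$ are jointly Gaussian with cross-covariance $\big(\frac1f+\mathbb 1[i=j]-\frac1f\big)I$. So $\xi_1,\dots,\xi_n$ are i.i.d. standard Gaussians, independent of $(\mu,B)$. Note also that $z=\bar\xi_B$.

**Part (b).** We may assume $d\ge100n^2$, since otherwise (b) and (c) are vacuous. Each of the following events fails with probability $O(n^2/d)$.

(i) $\|X\|\le2\sqrt d$. The matrix $X$ has the law of $(I+\mathbf 1\mathbf 1^\top/n)^{1/2}W$ for a standard Gaussian matrix $W$. The first factor has norm $\sqrt2$. Apply the standard bound $\Pr[\|W\|>\sqrt d+\sqrt n+t]\le e^{-t^2/2}$ with $t=0.3\sqrt d$.

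(ii) $0.9\,d/f\le\|h\|^2\le1.5\,d/f$. This follows from Chebyshev's inequality, since $h\sim\mathcal N(0,(1+\epsilon)I/f)$.

(iii) $\langle h,\mu\rangle\le-0.9\rho^2$. This variable has mean $-\rho^2$ and variance at most $2d/(fn)$.

(iv) $|\langle h,\bar\xi_A\rangle|\le0.1\rho^2$ for all $A\subseteq S$ with $|A|\ge n/2$. For every such $A$, the square of the left side is at most $\frac2n\sum_{i\in S}\langle h,\xi_i\rangle^2$. The honest noise is independent of $h$, so this sum has expectation at most $2.5\,d/f$. Apply Markov's inequality.

Assume all four events. By (i), the honest covariance has norm at most $4d/(n-f)\le\sigma^2$ in both instances, and $\|\bar x_A\|\le3\rho$ whenever $|A|\ge n/2$. By (ii), $0.189\sqrt\epsilon\,\rho\le\|v\|\le\rho$ and $\langle h,v\rangle\le0.3\rho^2$. So $\bar x_A$ and $\bar x_A+v$ lie in $K$. If moreover $A\subseteq S$, then
$$\langle h,\bar x_A+v\rangle\le(-0.9+0.1+0.3)\rho^2=-\rho^2/2 .$$
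By Lemma 3, $\theta_A=\bar x_A/L$ in the clean instance, and (2) holds in the poisoned one.

For $A\subseteq A'$, event (i) gives $\|\bar x_A-\bar x_{A'}\|\le2\sqrt{d\,(1/|A|-1/|A'|)}$. This is at most $2\rho\le\sigma$ when $|A|\ge n/2$, which proves stability. It also gives $\|\bar x_S-\bar x\|\le2.4\sqrt\epsilon\,\rho$. Since $\kappa\ge100$, the distance between the two optima is at least
$$\frac{0.99\|v\|}\lambda-\frac{\|\bar x_S-\bar x\|}{100\lambda}\ \ge\ \frac{0.16\sqrt\epsilon\,\rho}\lambda\ \ge\ \frac{\Delta_*}{20}.$$

**Part (c).** Let $g=\bar\xi-\mu$, where $\bar\xi$ is the mean of all the $\xi_i$. Then $g\sim\mathcal N(0,2I/n)$ and
$$h=\bar x_B-\bar x+g .$$
For each $i$, $\mathrm{Cov}(g,x_i)=(\frac1n-\frac1n)I=0$. Together with part (a), this shows that $X$, $B$ and $g$ are independent.

Fix the defender's coins and a matrix $X$ that satisfies (i). The queries of the clean run are now fixed. For one of them, let $w=\Pi_K(L\theta)$ and $b_i=\langle x_i-\bar x,w\rangle$. Then $\sum_ib_i=0$ and $\|b\|^2\le4d\cdot16\rho^2=64n\rho^4$. With $Z=\sum_{i\in B}b_i$, we have $\langle h,w\rangle=Z/f+\langle g,w\rangle$. So a hit requires $Z\le-f\rho^2/4$ or $\langle g,w\rangle\le-\rho^2/4$.

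The variable $\langle g,w\rangle$ is a centered Gaussian with variance at most $32\rho^2/n$. The second event therefore has probability at most $e^{-d/1024}\le e^{-f^2/(1024n)}$.

For the first event, write $Z=\sum_ib_i(\mathbb 1[i\in B]-\epsilon)=Z_++Z_-$, splitting the sum by the sign of $b_i$. The indicators of a uniformly random $f$-set are negatively associated [28]. So the moment generating function of each part is at most the one for independent indicators. By the Cauchy–Schwarz inequality and Hoeffding's lemma,
$$\mathbb Ee^{-sZ}\le\big(\mathbb Ee^{-2sZ_+}\,\mathbb Ee^{-2sZ_-}\big)^{1/2}\le e^{s^2\|b\|^2/4}.$$
Hence $\Pr[Z\le-t]\le e^{-t^2/\|b\|^2}$, which is at most $e^{-f^2/(1024n)}$ for $t=f\rho^2/4$. A union bound over the queries, together with the failure probability of (i), finishes the proof. ∎

## C Proof of Theorem 7

We use two published results.

- *List decoding* [29]. For every fixed prime $q$ and $\eta>0$, there is a code $C:\{0,1\}^k\to[q]^f$ with $f=\mathrm{poly}(k)$ and the following properties. Encoding takes polynomial time. Given any word, all messages whose codewords agree with it in at least a $1/q+\eta$ fraction of positions can be listed in polynomial time. We take $\eta=1/(4q)$.
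- *Quadratic programming* [30]. Convex quadratic programs with rational data can be solved exactly in polynomial time. So we can compute $\Pi_K$, and the values and gradients of $\phi_0$ and of $\phi_v$ for a given $v$.

Let $n=qf$, and index the clients by pairs $(j,a)\in[f]\times[q]$. For a seed $s$, let $B_s=\{(j,C(s)_j):j\in[f]\}$.

**Lemma 8.** *Given a rational $w\in K$, one can compute in polynomial time a list that contains every $s$ with $w(B_s)\le\epsilon/2$.*

*Proof.* Let $t_{j,a}=(n/2)\,w_{j,a}\in[0,1]$, and let $\bar t_j$ be the mean of $t_{j,a}$ over $a$. Then $\pi_j(a)=(1+\bar t_j-t_{j,a})/q$ is a probability distribution on $[q]$. For $u\in[0,1)$, form the word whose $j$-th symbol is the $u$-quantile of $\pi_j$. As $u$ varies, at most $f(q-1)+1\le n$ distinct words arise. List decode all of them.

The mean of all the $t_{j,a}$ is at least $1/2$. If $w(B_s)\le\epsilon/2$, their mean over $B_s$ is at most $1/4$. For uniform $u$, the expected fraction of positions where the word agrees with $C(s)$ is then
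$$\frac1f\sum_j\pi_j(C(s)_j)\ \ge\ \frac{1+1/2-1/4}q=\frac1q+\eta .$$
Some word attains at least this agreement, so $s$ is listed. ∎

For $y\in\{0,1\}^{2k}$, define the following program. The client losses are obtained from its output by (1), with $x_i=e_i$.

> **Program $P_y(\theta)$**
> 1. Compute $w=\Pi_K(L\theta)$ and the list from Lemma 8.
> 2. If some listed $s$ has $G(s)=y$, return $\phi_v(\theta)$ and $\nabla\phi_v(\theta)$ for $v=\mathbf 1_{B_s}/(2n)$.
> 3. Otherwise return $\phi_0(\theta)$ and $\nabla\phi_0(\theta)$.

In the first distribution, $y$ is uniform. Except with probability $2^{-k}$, it lies outside the range of $G$, and then $P_y$ computes $\phi_0$.

In the second distribution, $y=G(s)$ for a uniform $s$. We claim that $P_y$ computes $\phi_v$ for $B=B_s$ on every input. If $s$ is listed, this holds because $G$ is injective. If it is not listed, then $w(B_s)>\epsilon/2$, so the query does not hit and Lemma 3(2) applies.

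The two distributions are computationally indistinguishable because $G$ is pseudorandom. Suppose that a polynomial-time defender had error at most $\Delta_*/5$ with probability $2/3$ on both. Test whether its output is within $\Delta_*/5$ of the known point $\theta^0=\mathbf 1/(nL)$. This test accepts the first distribution with probability at least $2/3-2^{-k}$. By Theorem 4(b), it accepts the second with probability at most $1/3$. This contradicts the pseudorandomness of $G$. ∎
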